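# Simplified Max-Product Is an Optimal Symmetric Circuit for Matching with a Fixed Relative Gap

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bayati, Shah and Sharma (2006) simplified the max-product algorithm for the Maximum Weight Matching (MWM) in $K_{n,n}$. When the weights are bounded by $w^*$ and the best matching leads all others by $\epsilon$, their algorithm takes $O(n^3)$ operations and $O(n)$ iterations for fixed $w^*/\epsilon$. It performs a fixed pattern of operations that ignores the names of the nodes, that is, it is a symmetric circuit. We ask whether any computation of this kind can do better.

In this paper, we show that none can, apart from constant factors, for any fixed $w^*/\epsilon\ge 1/2$. A symmetric circuit for the MWM needs $\Omega(n^3)$ gates, even if gates compute arbitrary functions with unlimited fan-in and precision. This remains true under a very weak symmetry: the indices are grouped in pairs, and the circuit need only treat the two members of each pair alike. Under full symmetry, depth $d$ requires $\Omega(n^3\log(2+n/d))$ gates, so cubic size forces linear depth. We give circuits attaining the first bound for every ratio $w^*/\epsilon\ge1/2$, and the second at depth $O(\log n)$.

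## I. INTRODUCTION

The simplification in [1] saves a factor $n$ by removing redundancy from the max-product messages. To decide whether more can be saved, we need a model that contains the algorithm and leaves room for very different ones. This section sets up the problem and the model, and then reviews what is known.

### A. MAXIMUM WEIGHT MATCHING

Let $K_{n,n}$ have nodes $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_n$, with weight $w_{ij}\in\mathbb R$ on the edge $(\alpha_i,\beta_j)$. A matching is a permutation $\pi$, and its weight is $W_\pi=\sum_i w_{i\pi(i)}$. For $w^*,\epsilon>0$, let $\mathcal W_n(w^*,\epsilon)$ be the set of weight matrices such that $|w_{ij}|\le w^*$ and the MWM $\pi^*$ satisfies
$$W_{\pi^*}\ge W_\pi+\epsilon\qquad\text{for all }\pi\ne\pi^*.$$
Only the range $\epsilon\le 2w^*$ is of interest.

**Claim 1:** If $\epsilon>2w^*$, then $\pi^*(i)=\arg\max_j w_{ij}$ for all $i$.

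*Proof:* Let $j=\pi^*(i')$ with $i'\ne i$. Exchanging the partners of $\alpha_i$ and $\alpha_{i'}$ loses at least $\epsilon$. Hence $w_{i\pi^*(i)}-w_{ij}\ge\epsilon-2w^*>0$. ∎

### B. SYMMETRIC CIRCUITS FOR $K_{n,n}$

A *circuit* is a finite directed acyclic graph of *gates* and labelled *wires*. Parallel wires are allowed. There is one input gate for each $w_{ij}$. Every other gate $g$ applies a function $f_g$ to the multiset of (label, value) items on its incoming wires. The gates at the tails of these wires are its *children*. Labels let a gate tell its arguments apart, as a subtraction must. The functions and their ranges are arbitrary.

The *size* of a circuit is its number of gates; wires are free. The *depth* of a gate is the length of a longest path ending there, and the depth of the circuit is the largest depth of a gate.

A circuit *finds the MWM* on $\mathcal W_n(w^*,\epsilon)$ if it has real-valued output gates $y_{ij}$ with $\pi^*(i)=\arg\max_j y_{ij}$ on all these inputs, ties going to the smaller index. The circuit may depend on $n$, $w^*$ and $\epsilon$. We also consider circuits with a single output $y$ that estimates $W_{\pi^*}$.

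A circuit *respects* a permutation $\sigma$ of $\{1,\dots,n\}$ if it has an automorphism, preserving wires, labels and functions, that sends $w_{ij}$ to $w_{\sigma(i)\sigma(j)}$ and $y_{ij}$ to $y_{\sigma(i)\sigma(j)}$ (or fixes $y$). We call the circuit

- *fully symmetric* if it respects every permutation;
- *pair-symmetric* if it respects the transpositions $(1\;2),(3\;4),(5\;6),\dots$

Full symmetry is the square symmetry of [6]. Pair symmetry is much weaker. It lets a circuit visit the pairs one at a time, single some out as hubs, or use a different rule for each. In effect, only the last bit of each name is withheld.

**Claim 2:** Suppose a circuit respects every element of a group $G$. Without increasing its size or depth, we may assume that $G$ acts on its gates by such automorphisms.

*Proof:* Define the expression of an input gate to be its variable. Define that of any other gate $g$ to be $f_g$ together with the multiset of labelled expressions of its children. Merge gates with equal expressions. An automorphism extending $\sigma$ renames the variables in each expression by $\sigma$. So the set of expressions is closed under renaming, which is the required action. ∎

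This standard reduction (see [5]) is assumed throughout.

### C. PREVIOUS WORK

The Simplified Min-Sum (SMS) algorithm of [1] starts with both messages on $(\alpha_i,\beta_j)$ equal to $w_{ij}$ and iterates
$$m^k_{\alpha_i\to\beta_j}=w_{ij}-\max_{l\ne j}m^{k-1}_{\beta_l\to\alpha_i},\qquad m^k_{\beta_j\to\alpha_i}=w_{ij}-\max_{l\ne i}m^{k-1}_{\alpha_l\to\beta_j}.$$
Take one gate per message, and let $y_{ij}$ be the last message from $\beta_j$ to $\alpha_i$. The convergence theorem for SMS then reads as follows.

**Theorem 1 ([1], [2]):** SMS is a fully symmetric circuit of size $O(n^3w^*/\epsilon)$ and depth $O(nw^*/\epsilon)$ that finds the MWM on $\mathcal W_n(w^*,\epsilon)$.

Holldack [3] showed that the iteration bound is tight up to a constant when $\epsilon<w^*/(4(n-2))$. Brunsch et al. [4] studied the iteration count under random perturbations. Both results concern max-product itself and leave other update rules open.

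Lower bounds for symmetric circuits have been developed from the support method of Anderson and Dawar [5]. They include an exponential bound for the permanent [6] and depth hierarchies [7]. The usual route is to show that a problem has large counting width. Bipartite perfect matching has counting width only two ([8]; see [6]), so its width does not explain a cubic cost. We know of no earlier superquadratic bound for the MWM in our model, even under full symmetry.

The closest techniques are those of Rossman [9] and of He and Rossman [10], who bound the size of invariant *formulas* for parity and for products of permutations. From [10] we take the idea of tracking the stabilizers of both a gate and its function, while splitting its children into orbits. Pago [12] uses related linear algebra for symmetric XOR circuits. Our twisted paths are a simple case of the construction of Cai, Fürer and Immerman [11]. In [9] and [10] the order of the factors is known, and then parity has invariant circuits of linear size. We obtain a circuit bound by making the order part of the input and counting how many orders one circuit can handle.

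### D. ORGANIZATION AND RESULTS

Section II proves that pair-symmetric circuits need $\Omega(n^3)$ gates to find the MWM whenever $\epsilon\le2w^*$ (Theorem 2). By Claim 1, this threshold is exact. The same argument bounds the cost of estimating the optimal weight (Theorem 3).

Section III proves the tradeoff between size and depth under full symmetry (Theorem 4) and gives upper bounds (Theorem 5). Thus, for fixed $w^*/\epsilon\ge1/2$ and up to constants, SMS has the least size among pair-symmetric circuits, and the least depth among fully symmetric circuits of size $O(n^3)$. Section IV discusses the limits of the model.

## II. A CUBIC LOWER BOUND FOR $K_{n,n}$

We construct instances whose MWM depends on the parity of twists along a path, describe what each gate can learn about the twists, and then count. Throughout, fix a pair-symmetric circuit of size $S$ and an integer $r$ with $1\le r\le n/60$. Only Theorem 3 needs $r>1$. Put
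$$\ell=12\left\lfloor \frac{n}{60r}\right\rfloor,\qquad m=r\ell,\qquad c=2m,$$
so that $n/10\le m\le n/5$.

Write the first $2c$ indices as $(u,s)$, where $u\in[c]=\{1,\dots,c\}$ names a pair and $s\in\mathbb F_2$. The group $\Gamma=\mathbb F_2^c$ acts by $(u,s)\mapsto(u,s+\gamma_u)$. It fixes the other indices, of which there are at least $n/5\ge3r$. By Claim 2, $\Gamma$ acts on the gates. We identify sets with their indicator vectors over $\mathbb F_2$.

### A. THE HARD INSTANCES

Take $r$ *paths*, each with *positions* $0,1,\dots,\ell+1$. Positions $0$ and $\ell+1$ are *terminals*. *Link* $p$ joins positions $p$ and $p+1$, for $0\le p\le\ell$.

Let $U\subseteq[c]$ have $m$ elements. A *layout* of $U$ places its pairs bijectively on the nonterminal positions. A *twist vector* $b$ assigns a bit to every link. A path is *even* or *odd* according to the sum of its bits. A layout, a twist vector and a parameter $\theta\in\{0,1\}$ determine the following weights.

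**Twisted Path Instance $w(b)$.**

(1) Reserve three fixed indices $z,o_0,o_1$ for each path.

(2) If the path carries the pairs $v_1,\dots,v_\ell$ and the bits $b_0,\dots,b_\ell$, draw the following arcs, for $s\in\mathbb F_2$ and $1\le p<\ell$:
$$z\to(v_1,b_0),\qquad (v_p,s)\to(v_{p+1},s+b_p),\qquad (v_\ell,s)\to o_{s+b_\ell},\qquad o_s\to z.$$

(3) Draw the arc $i\to i$ at every index except the $r$ indices $z$.

(4) Set $w_{ij}=\theta w^*$ on the arcs $o_1\to z$ and $w_{ij}=w^*$ on all other arcs $i\to j$. Set $w_{ij}=-w^*$ if there is no arc $i\to j$.

**Lemma 1:** The matrix $w(b)$ lies in $\mathcal W_n(w^*,(1+\theta)w^*)$. Its MWM has $\pi^*(o_0)=z$ on even paths and $\pi^*(o_0)=o_0$ on odd paths. If $k$ paths are odd, then $W_{\pi^*}=(n-(1-\theta)k)w^*$.

*Proof:* Divide the indices into components: the $2\ell+3$ indices of each path, and every other index by itself. Arcs stay within components. In the component of a path, the only cycle other than a loop is
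$$z\to(v_1,b_0)\to(v_2,b_0+b_1)\to\dots\to o_{b_0+\dots+b_\ell}\to z.$$
Since $z$ has no loop, each component has exactly one permutation that uses only arcs. Let $\pi_0$ combine these permutations.

Measure the loss of a row from $w^*$. On the rows of one component, $\pi_0$ loses at most $(1-\theta)w^*$ in total. A matching that differs from $\pi_0$ on these rows uses a non-arc there, and so loses at least $2w^*$. Hence $\pi_0$ leads every other matching by at least $(1+\theta)w^*$. The other statements can be read off $\pi_0$. ∎

For $\gamma\in\Gamma$, let $\delta\gamma$ be the twist vector with bit $\gamma_{v_p}+\gamma_{v_{p+1}}$ on link $p$, where terminals contribute $0$. By step (2), renaming the indices by $\gamma$ turns $w(b)$ into $w(b+\delta\gamma)$. For a set $J$ of links, let $\partial J\subseteq U$ consist of the pairs whose positions meet exactly one link of $J$. Then
$$\langle J,\delta\gamma\rangle=\langle\partial J,\gamma\rangle. \tag{1}$$

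### B. THE RUNS OF A GATE

Let $H_g\subseteq\Gamma$ be the stabilizer of gate $g$. Define
$$V_g=H_g^\perp,\qquad X_g=\bigcup\{T\in V_g:\ T\subseteq U\}.$$
Neither depends on the layout. Since $\Gamma$ is abelian, both are constant on each $\Gamma$-orbit of gates. The orbit of $g$ has $|\Gamma|/|H_g|=|V_g|$ elements. Summing over one gate from each orbit gives
$$\sum_{\text{orbits}}|V_g|=S. \tag{2}$$

Now fix a layout and $\theta$, and let $F_g(b)$ be the value of $g$ on $w(b)$. Symmetry gives
$$F_{\gamma g}(b)=F_g(b+\delta\gamma). \tag{3}$$
Define the subspaces
$$K_g=\{a:\ F_g(b+a)=F_g(b)\text{ for all }b\},\qquad D_g=K_g^\perp .$$
By (3), these too are constant on orbits.

Each $J\in D_g$ is a set of links, and splits into maximal intervals of consecutive links within paths. We call these intervals, over all $J\in D_g$, the *runs* of $g$. A position is *visible* to $g$ if it is a terminal or holds a pair of $X_g$. A path is *crossed* if the whole path is a run of some gate.

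**Lemma 2:**

(a) Both ends of every run of $g$ are visible to $g$. A run of an input gate has one link.

(b) If $g$ is not an input, each link of a run of $g$ lies in a run of a child of $g$ whose two ends are visible to $g$.

(c) If $\Gamma$ fixes $g$, then $F_g$ does not depend on the bits of uncrossed paths.

*Proof:* By (3), $\delta H_g\subseteq K_g$. By (1),
$$(\delta H_g)^\perp=\{J:\ \partial J\in V_g\}.$$
So every $J\in D_g$ has $\partial J\in V_g$, and hence $\partial J\subseteq X_g$. This is the first part of (a). The second part holds because each entry of $w(b)$ depends on at most one bit.

For (b), split the children of $g$ into orbits under $H_g$. All children in one orbit $O$ are joined to $g$ by the same multiset of labels. Hence $F_g(b)$ is determined by the multisets
$$\Phi_O(b)=\{\!\{F_h(b):h\in O\}\!\}.$$
The space $K_h$ is the same for all $h\in O$, and translating $b$ by an element of it leaves $\Phi_O$ unchanged. By (3), translating by an element of $\delta H_g$ only permutes the members of $\Phi_O$. Therefore $K_g\supseteq\bigcap_h(K_h+\delta H_g)$, where $h$ ranges over the children. Taking orthogonal complements,
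$$D_g\subseteq\sum_h\{J\in D_h:\ \partial J\in V_g\}.$$
A link in a sum of sets belongs to one of the summands, say $J\in D_h$. The maximal interval of $J$ containing it is a run of $h$. Its ends are visible to $g$, since $\partial J\subseteq X_g$.

For (c), we have $V_g=\{0\}$. Thus each $J\in D_g$ is a union of whole paths, all of them crossed. Any twist vector supported on uncrossed paths lies in $D_g^\perp=K_g$. ∎

Even an orbit of two gates may have a very large set in $V_g$. A suitable choice of $U$ deals with such sets.

**Lemma 3:** There is a set $U$ of $m$ pairs such that $\sum_{\text{orbits}}|X_g|^3\le32S$.

*Proof:* The members of $V_g$ contained in $U$ form a subspace. Each element of $X_g$ belongs to exactly half of its members, so some member has at least $|X_g|/2$ elements. Consequently
$$|X_g|^3\le8\sum_{T\in V_g}|T|^3\,\mathbf 1\{T\subseteq U\}.$$
Choose $U$ uniformly among the subsets of $[c]$ of size $c/2$. Then $\Pr(T\subseteq U)\le2^{-|T|}$. Also $t^32^{-t}\le4$ for all integers $t\ge0$. Hence $\mathbb E|X_g|^3\le32|V_g|$, and (2) completes the proof. ∎

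### C. COUNTING THE LAYOUTS

**Lemma 4:** Let $U$ be as in Lemma 3. If at least $r/2$ paths are crossed in every layout of $U$, then $S\ge\kappa n^3/r$, where $\kappa>0$ is an absolute constant.

*Proof:* We use the circuit to encode each of the $m!$ layouts. Number the orbits in order of nondecreasing depth, and write $X_k$ for the set $X_g$ of orbit $k$. The orbit of a child precedes that of its parent.

Fix a layout. For a nonterminal position $p$ of a crossed path, let $t(p)$ be the first orbit that has a run with $p$ in its interior. Let $g$ be a gate of that orbit. By Lemma 2(a), it is not an input.

Apply Lemma 2(b) to the two links at $p$. No run of a child has $p$ in its interior, so we obtain runs $[a,p]$ and $[p,a']$ of children of $g$. The positions $a<p<a'$ are visible to $g$, and
$$t(x)<t(p)\qquad\text{for }a<x<a',\ x\ne p. \tag{4}$$

Divide the nonterminal positions of each path into *blocks* $\{1,2\},\{3,4\},\dots$ For a block $B$ of a crossed path, write $B=\{p,p'\}$ with $t(p)\le t(p')$, and set $t(B)=t(p)$. Since $p'$ is adjacent to $p$, (4) forces $p'\in\{a,a'\}$. Call the other of $a,a'$ the *anchor* of $B$. Then:

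- the positions $p$, $p'$ and the anchor are visible to orbit $t(B)$;
- $p$ is nearer to the anchor than $p'$ is;
- every position $x$ strictly between $B$ and its anchor has $t(x)<t(B)$.

There are at least $m/4$ blocks on crossed paths. Join each to the block containing its anchor, unless the anchor is a terminal. This graph has no loops, and none of its subgraphs has more edges than vertices. So every nonempty subgraph has a vertex of degree at most two, and the graph is 3-colorable. From a largest color class choose a set $Q$ of $q=m/12$ blocks. No block of $Q$ contains the anchor of a block of $Q$.

**Encoding of a Layout.**

(1) Write down $Q$.

(2) Write down the pairs at the $m-2q$ nonterminal positions outside $Q$, in order.

(3) Write down an *unordered* set of $q$ records, one for each $B\in Q$. A record lists $t(B)$, the pair at $p$, the pair at $p'$, the direction from the anchor to $B$, and the name of the anchor. The name is the pair held there, or the number of the path if the anchor is a terminal.

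To decode, process the records in order of nondecreasing $t(B)$. The anchor of a record is located by part (2), or by its path and the direction if it is a terminal. Every block of $Q$ between the anchor and $B$ has a smaller value of $t$, so it has been filled already. Thus $B$ is the first unfilled block of $Q$ in the given direction from the anchor. Place the two pairs there, the first one nearer the anchor. This recovers the layout.

By Lemma 3, the number $L$ of possible records satisfies
$$L\le2\sum_k|X_k|^2(|X_k|+r)\le4r\sum_k|X_k|^3\le128\,rS.$$
The records of one layout are distinct, and there are $m/2$ blocks in all. Counting encodings gives
$$m!\le2^{m/2}\cdot\frac{m!}{(2q)!}\cdot\frac{L^q}{q!}.$$
Now $2^{m/2}=64^q$ and $q!\,(2q)!\ge(4q^3/e^3)^q$. Hence $64L\ge4q^3/e^3$, and so
$$S\ge\frac{q^3}{2048\,e^3\,r}.$$
Since $q\ge n/120$, the lemma follows. ∎

We now obtain the main result.

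**Theorem 2:** Let $n\ge60$ and $\epsilon\le2w^*$. Every pair-symmetric circuit that finds the MWM on $\mathcal W_n(w^*,\epsilon)$ has at least $\kappa n^3$ gates. This holds even if it need only be correct when all weights are $\pm w^*$.

*Proof:* Take $r=1$ and $\theta=1$. By Lemma 1, every $w(b)$ is an admissible input. The outputs $y_{o_0z}$ and $y_{o_0o_0}$ are fixed by $\Gamma$. The first must be preferred to the second when the path is even, and the second to the first when it is odd. So one of them depends on $b$. By Lemma 2(c), the path is crossed in every layout. Apply Lemma 4. ∎

Using many short paths gives a bound for approximation.

**Theorem 3:** Let $n\ge300$, $\epsilon\le w^*$ and $0\le\Delta\le n/300$. Every pair-symmetric circuit whose output satisfies $|y-W_{\pi^*}|\le\Delta w^*$ on $\mathcal W_n(w^*,\epsilon)$ has at least $\kappa n^3/(1+4\Delta)$ gates.

*Proof:* Take $\theta=0$ and $r=\lfloor4\Delta\rfloor+1$, which is at most $n/60$. Suppose that some layout has more than $r/2$ uncrossed paths. Starting from $b=0$, flip one bit on each of them. By Lemma 1, the optimal weight falls by more than $rw^*/2>2\Delta w^*$. By Lemma 2(c), $y$ does not change. This contradicts the error bound, so Lemma 4 applies. ∎

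In particular, an error of $\eta w^*$ per matched edge costs $\Omega(n^2/\eta)$ gates for $1/n\le\eta\le1/300$. Up to logarithmic factors, this is the running time of the first-order transport algorithm in [13].

## III. SIZE AND DEPTH

In this section, we first show that a fully symmetric circuit must be larger than SMS in order to be much shallower. We then give circuits that meet the lower bounds.

### A. THE TRADEOFF

**Theorem 4:** There is an absolute constant $\kappa'>0$ such that the following holds for all sufficiently large $n$, all $d\ge1$ and all $\epsilon\le2w^*$. Every fully symmetric circuit of depth at most $d$ that finds the MWM on $\mathcal W_n(w^*,\epsilon)$ has size
$$S\ge\kappa' n^3\log_2(2+n/d).$$

*Proof:* Use the notation of Section II with $r=\theta=1$, any $U$ and any layout. The path has $m+1$ links, and it is crossed, as in the proof of Theorem 2. We may assume $S<\binom c4$, since otherwise the bound holds.

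We first show that $|X_g|\le3$ for all $g$. A permutation $\sigma$ of $[c]$ acts on the indices by $(u,s)\mapsto(\sigma(u),s)$. Hence it acts on the gates, and $V_{\sigma g}=\sigma V_g$. The union of all the spaces $V_g$ is therefore closed under permutations of $[c]$. By (2) it has at most $S$ members, so it contains no $T$ with $4\le|T|\le c-4$. Since $|U|\le c-4$,
$$X_g\subseteq Y_g:=\bigcup\{T\in V_g:\ |T|\le3\}.$$
A maximal linearly independent family of these sets $T$ has the same union. So for large $n$,
$$|Y_g|\le3\dim V_g\le3\log_2S\le c-4.$$
Since $Y_{\sigma g}=\sigma Y_g$, at least $\binom c{|Y_g|}$ gates have the same depth as $g$. This forces $|Y_g|\le3$.

Call a depth *heavy* if some gate of that depth has $|X_g|=3$, and let $\nu$ be the number of heavy depths. The same count shows that
$$S\ge\nu\binom c3. \tag{5}$$

Next, we bound the growth of runs. Set $\rho_0=0$, $R_0=1$, and
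$$\rho_k=\rho_{k-1}+R_{k-1},\qquad R_k=\begin{cases}2R_{k-1}&\text{if depth }k\text{ is heavy},\\ R_{k-1}&\text{otherwise.}\end{cases}$$
Let $I_k$ be the set of links that remain after deleting the first $\rho_k$ and the last $\rho_k$. We claim that every run of a gate of depth at most $k$ has at most $R_k$ links in $I_k$.

For $k=0$ this follows from Lemma 2(a), since constant gates have no runs. For the induction step, it suffices to treat a gate $g$ of depth $k$ with $I_k$ nonempty. The positions visible to $g$ cut the path into pieces, and a run of $g$ is a union of pieces. By Lemma 2(b), each piece in the run lies inside a run of a child. So it has at most $R_{k-1}$ links in $I_{k-1}$.

A piece that contains a terminal and a link of $I_k$ has more than $R_{k-1}$ links in $I_{k-1}$. Thus only pieces without a terminal contribute links of $I_k$ to the run. There are at most two such pieces if depth $k$ is heavy, and at most one otherwise. This proves the claim.

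The whole path is a run, so $m+1-2\rho_d\le R_d$. As $R_d\le2^\nu$ and $\rho_d\le d\,2^\nu$, we get $m+1\le(2d+1)2^\nu$. With (5), this gives
$$S\ge\binom c3\log_2\frac{n}{30d}.$$
Since $c\ge n/5$, the theorem follows when $n/d\ge1000$. When $n/d<1000$, it follows from Theorem 2. ∎

In particular, a fully symmetric circuit of size $O(n^3)$ has depth $\Omega(n)$.

### B. UPPER BOUNDS

The circuits below combine known tools. The determinant of a matrix of exponentials reveals a unique optimum, as in Mulmuley, Vazirani and Vazirani [14]. We invert matrices by Csanky's method [15], whose underlying trace computation was shown to be symmetric in [6].

**Theorem 5:** For all $w^*,\epsilon>0$, the MWM on $\mathcal W_n(w^*,\epsilon)$ is found by

(a) a fully symmetric circuit of size $O(n^3\log n)$ and depth $O(\log n)$;

(b) a pair-symmetric circuit of size $O(n^3)$ and depth $O(\log^{3/2}n)$;

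(c) a circuit of size $O(n^{\log_27})$, if no symmetry is required.

The implied constants are absolute. In (a) and (b), a gate holds $O(n)$ real numbers. In (c), a gate holds one real number and computes an exponential or one arithmetic operation.

*Proof:* Let $\lambda=\ln(4\,n!)/\epsilon$ and $A_{ij}=e^{\lambda w_{ij}}$. In the expansion of $\det A$, the absolute values of the terms with $\pi\ne\pi^*$ sum to at most $\frac14e^{\lambda W_{\pi^*}}$. So $A$ is invertible, and we may set
$$y_{ij}=A_{ij}(A^{-1})_{ji}=\frac{\sum_{\pi:\pi(i)=j}\operatorname{sgn}(\pi)e^{\lambda W_\pi}}{\sum_\pi\operatorname{sgn}(\pi)e^{\lambda W_\pi}}.$$
Then $y_{i\pi^*(i)}\ge3/5$, while $|y_{ij}|\le1/3$ for $j\ne\pi^*(i)$.

The matrix $M=AA^{\mathsf T}$ is positive definite and $A^{-1}=A^{\mathsf T}M^{-1}$. An ordinary matrix product is a fully symmetric circuit of size $O(n^3)$ and depth two. For (a) and (b), it remains to invert $M$.

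For (a), let $N=\lceil\log_2(n+1)\rceil$. With $O(\log n)$ products of matrices over $\mathbb R[x]$, compute
$$P(x)=\prod_{k=0}^{N-1}\bigl(I+(xM)^{2^k}\bigr)=\sum_{k=0}^{2^N-1}x^kM^k.$$
All degrees are $O(n)$. One gate reads the diagonal of $P$ and obtains $\operatorname{tr}M^k$ for $k\le n$. It outputs the characteristic polynomial of $M$, using Newton's identities. By the Cayley–Hamilton theorem, $(M^{-1})_{ij}$ is a fixed function of that polynomial and $P_{ij}(x)$. Every step is fully symmetric.

For (b), divide the indices into $k=\Theta(\sqrt{\log n})$ groups of size $O(n/k)$ without separating any pair. Invert $M$ by block Gauss–Jordan elimination. Each pivot block is a principal submatrix of $M$ or of a Schur complement of $M$. It is therefore positive definite, and we invert it as in (a). Each of the $k$ steps has depth $O(\log n)$ and size $O((n/k)^3\log n+n^3/k)$. The circuit respects all permutations that preserve the groups.

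For (c), use Strassen's algorithms [16] for the products and the inverse. Positive definiteness ensures that all blocks inverted in the recursion are nonsingular. ∎

Thus, for every $\epsilon\le2w^*$, the least size of a pair-symmetric circuit is $\Theta(n^3)$. The least size of a fully symmetric circuit of depth at most $d$ is $\Theta(n^3\log n)$ for $C\log n\le d\le n^{1-\zeta}$. Here $C$ is an absolute constant and $\zeta>0$ is fixed. Part (b) shows that Theorem 4 fails under pair symmetry alone, and part (c) shows that Theorem 2 fails without symmetry.

## IV. DISCUSSION AND CONCLUSION

We asked whether the simplification of max-product in [1] can be carried further. For fixed $w^*/\epsilon\ge1/2$, no pair-symmetric circuit improves on its size by more than a constant factor. Longer messages, global aggregation, memory of earlier iterations and rules that vary with time are all allowed in this model. The constants in our bounds are small, and we have not tried to optimize them.

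The bounds concern deterministic computations whose pattern of operations is fixed in advance. They do not cover algorithms that follow pointers, skip idle nodes, or use full names to break ties during the computation, as the usual auction algorithm does. Outside the model, nearly quadratic time is achievable for polynomially bounded integer weights [17].

Two questions remain. First, Theorem 5(b) shows that no factor growing with $w^*/\epsilon$ can be added to Theorem 2. That circuit uses exact arithmetic on very large numbers, and we do not know the right dependence on $w^*/\epsilon$ for gates of bounded precision. Second, we do not know whether Theorem 4 is tight at depths that are both $o(n)$ and $n^{1-o(1)}$.
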